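# A Short Proof of Homogeneous Stabilization for Switched Linear MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labbadi, Polyakov and Efimov showed that a homogeneous feedback stabilizes a switched linear plant under arbitrary switching, provided that the modes are controllable, the homogenization equations have a common solution, and a system of linear matrix inequalities is feasible. Convergence is finite-time for degrees in $[-1,0)$, exponential for degree zero, and nearly fixed-time for positive degrees. This note gives a short, self-contained proof under the same hypotheses. A single identity for eigenvectors settles the algebraic assertions, and a single inner product in homogeneous polar coordinates gives the Lyapunov estimate. One time bound of the original statement is false as printed and is replaced by the sharp one. The same argument covers disturbances that obey a homogeneous bound, and mode-dependent Lyapunov functions under dwell-time conditions.

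**Index Terms.** Switched linear systems; generalized homogeneity; finite-time stability; linear matrix inequalities.

## I. Introduction

Stability of a switched system is usually certified by a Lyapunov function shared by all modes [1], or by one function per mode [2] together with a limit on the switching rate [3]. For homogeneous systems, the sign of the degree then determines the type of convergence [4].

Finite-time stabilization of a linear plant by an implicitly defined Lyapunov function goes back to Korobov [5]. Its homogeneous MIMO form, with gains obtained from linear matrix inequalities (LMIs), was developed in [6]–[8] and is collected in [9, Theorem 3]. Labbadi, Polyakov and Efimov extended the design to switched plants. Their main result, [10, Theorem 6], is the subject of this note.

The proof in [10] is presented there as following [7] and [11], and it is the proof with which we compare ours. It first excludes the eigenvalue $1$ of a matrix $G_0$ by contradiction, using a chain of left eigenvectors. It then derives a commutator identity and passes to matrix exponentials through a separate corollary and a power series. Finally, it inserts the closed loop into a gradient formula for the implicit norm, quoted from [11].

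The present proof differs in three ways. First, we diagonalize $G_0$, which takes one identity and the definition of controllability. The required invertibility, the homogenizing feedback and the commutation rules are then read off from scalars. Second, in polar coordinates the LMI is already the desired decay estimate, so no gradient formula is needed. Third, the dwell-time conclusions of [10] for nonzero degree follow from a single dwell interval, without a recursion over all switches. Beyond linear algebra, we use only the implicit function theorem and the basic existence theory of differential equations.

The ingredients have precedents. Shifting eigenvectors by a commutation relation is the classical weight-space argument [12, Sec. 7], and the left-eigenvector chain of [10] is an instance of it. The diagonal form of $G_0$ is noted for single-input nilpotent plants in [9, Remark 2]. Homogeneous polar coordinates are used in [13], [14], and in [15] for a feedback of the present type. The simplification comes from running the eigenvector argument forward from the input space and combining it with these coordinates.

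Section II describes the plant, and Section III proves two standard lemmas. Section IV contains the theorem, its proof and its extensions. Section V gives two examples, and Section VI concludes.

### Notation

- $|\cdot|$ is the Euclidean norm and $I$ is the identity matrix.
- For $P\succ0$, we write $\langle x,y\rangle=x^\top Py$, $\|x\|_P=\langle x,x\rangle^{1/2}$ and $S=\{z:\|z\|_P=1\}$.
- A matrix is anti-Hurwitz if all its eigenvalues have positive real parts.
- $\mathbf d(s)=e^{sG_{\mathbf d}}$, $s\in\mathbb R$, is the group generated by a matrix $G_{\mathbf d}$.

## II. Problem Statement

The plant is

$$
\dot x=A_{\sigma(t)}x+B_{\sigma(t)}u+E_{\sigma(t)}\omega(t,x),\qquad x(t_0)=x_0, \tag{1}
$$

with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and disturbance $\omega$. The signal $\sigma$ takes values in $\Sigma=\{1,\dots,N\}$. It is right-continuous and has finitely many switches on bounded intervals. Every pair $(A_i,B_i)$ is controllable, and the feedback may use both $x$ and $\sigma$. Where the closed loop is discontinuous in $x$, solutions are taken in the sense of Filippov [16].

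The goal is to show that the feedback of [10] drives the state to the origin, with estimates that do not depend on $\sigma$.

## III. Preliminaries

### A. Stability Notions

Suppose that the origin is Lyapunov stable, uniformly in $t_0$ and $\sigma$. It is *globally uniformly finite-time stable* if every solution vanishes after a time bounded by a locally bounded function of $x_0$. It is *globally uniformly nearly fixed-time stable* if, for each neighborhood of the origin, all solutions lie in that neighborhood after a time independent of $x_0$, $t_0$ and $\sigma$.

**Lemma 1** (standard). *Let $c>0$ and let $v\ge0$ be continuous on an interval starting at $t_0$. Suppose that on the set $\{v>0\}$ it is locally absolutely continuous and $\dot v\le-cv^{1+\mu}$ almost everywhere. Then $v$ is nonincreasing, and*

$$
\begin{aligned}
\mu<0:&\quad v(t)=0\ \text{ for }\ t-t_0\ge v(t_0)^{-\mu}/(-\mu c),\\
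\mu=0:&\quad v(t)\le e^{-c(t-t_0)}v(t_0),\\
\mu>0:&\quad v(t)\le\big(\mu c\,(t-t_0)\big)^{-1/\mu}\ \text{ for }\ t>t_0 .
\end{aligned}
$$

*Proof.* The function $v$ decreases on every interval where it is positive, so by continuity it cannot leave zero. While $v>0$, the function $v^{-\mu}/\mu$ (or $-\ln v$, if $\mu=0$) has derivative at least $c$. Integration gives the three bounds. ∎

### B. Generalized Homogeneity

A vector field $f$ is *$\mathbf d$-homogeneous of degree $\mu$* if $f(\mathbf d(s)x)=e^{\mu s}\mathbf d(s)f(x)$ for all $s$ and $x$. A switched system is *$\mathbf d$-homogeneous of degree $\mu$* if, with $t_0=0$, each solution $x(t)$ for a signal $\sigma(t)$ yields the solution $\mathbf d(s)x(e^{\mu s}t)$ for the signal $\sigma(e^{\mu s}t)$. By the chain rule, this holds whenever all modes are $\mathbf d$-homogeneous of degree $\mu$.

**Lemma 2** (polar coordinates; see [11]). *Let $P\succ0$ and $PG_{\mathbf d}+G_{\mathbf d}^\top P\succ0$. Every $x\ne0$ has a unique representation*

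$$
x=\mathbf d(s)z,\qquad s\in\mathbb R,\quad z\in S,
$$

*and $s,z$ are smooth functions of $x$. The canonical homogeneous norm, defined by $\|x\|_{\mathbf d}=e^s$ and $\|0\|_{\mathbf d}=0$, is continuous, positive definite and radially unbounded.*

*Proof.* Let $a>0$ and $b$ be the minimum and maximum of $\langle z,G_{\mathbf d}z\rangle$ on $S$. The derivative of $s\mapsto\ln\|\mathbf d(-s)x\|_P$ lies in $[-b,-a]$. This function therefore has exactly one zero, which is smooth in $x$ by the implicit function theorem. Integrating from $0$ to that zero shows that $\|x\|_P$ lies between $\|x\|_{\mathbf d}^a$ and $\|x\|_{\mathbf d}^b$, which proves the last assertion. ∎

## IV. Main Result

The algebraic part of the theorem rests on the following lemma.

**Lemma 3.** *Let $(A,B)$ be controllable, and suppose that*

$$
AG_0-G_0A+BY_0=A,\qquad G_0B=0 .
$$

*Put $W_k=\ker(G_0+kI)$ for $k=0,1,2,\dots$ Then $\mathbb R^n=\bigoplus_{k\ge0}W_k$. Consequently $G_0-I$ is invertible, and $A_0=A+BY_0(G_0-I)^{-1}$ maps $W_k$ into $W_{k+1}$.*

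*Proof.* For $v\in W_k$, the first equation reads $(G_0+(k+1)I)Av=BY_0v$. Since $G_0B=0$, this is the same as

$$
Av-\frac{1}{k+1}BY_0v\in W_{k+1}. \tag{2}
$$

As $\operatorname{im}B\subset W_0$, the sum of the eigenspaces $W_k$ contains $\operatorname{im}B$ and is $A$-invariant by (2). By controllability it equals $\mathbb R^n$. On $W_k$ the matrix $G_0-I$ is the scalar $-(k+1)$. Hence it is invertible, and the vector in (2) is $A_0v$. ∎

We now state [10, Theorem 6], with the corrections listed in Remark 1.

**Theorem 1.** *Consider (1) with $\omega=0$.*

*1) Let $G_0$ and $Y_{0,i}$ be any solution of*

$$
A_iG_0-G_0A_i+B_iY_{0,i}=A_i,\qquad G_0B_i=0,\qquad i\in\Sigma. \tag{3}
$$

*Then $G_{\mathbf d}=I+\mu G_0$ is anti-Hurwitz for $\mu$ close to zero, and $G_0-I$ is invertible. With $K_{0,i}=Y_{0,i}(G_0-I)^{-1}$ and $A_{0,i}=A_i+B_iK_{0,i}$,*

$$
A_{0,i}G_{\mathbf d}=(G_{\mathbf d}+\mu I)A_{0,i},\qquad G_{\mathbf d}B_i=B_i. \tag{4}
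$$

*2) Suppose in addition that $X\succ0$, $Y_i$ and $\rho>0$ satisfy, for all $i\in\Sigma$,*

$$
\begin{gathered}
A_{0,i}X+XA_{0,i}^\top+B_iY_i+Y_i^\top B_i^\top+\rho\,(G_{\mathbf d}X+XG_{\mathbf d}^\top)\preceq0,\\
G_{\mathbf d}X+XG_{\mathbf d}^\top\succ0 .
\end{gathered} \tag{5}
$$

*Let $P=X^{-1}$ and $K_i=Y_iX^{-1}$. Define $u(0)=0$ and*

$$
u(x)=K_{0,\sigma}x+\|x\|_{\mathbf d}^{1+\mu}K_\sigma\,\mathbf d(-\ln\|x\|_{\mathbf d})x,\qquad x\neq0. \tag{6}
$$

*Then $\|\cdot\|_{\mathbf d}$ is a common Lyapunov function of (1), (6). In every mode and for all $x\ne0$,*

$$
\frac{d}{dt}\|x\|_{\mathbf d}\le-\rho\|x\|_{\mathbf d}^{1+\mu}, \tag{7}
$$

$$
|u(x)|\le|K_{0,\sigma}x|+\sqrt{\lambda_{\max}(X^{1/2}K_\sigma^\top K_\sigma X^{1/2})}\;\|x\|_{\mathbf d}^{1+\mu}. \tag{8}
$$

*The closed loop is $\mathbf d$-homogeneous of degree $\mu$. Under arbitrary switching, its origin is globally uniformly*

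- *finite-time stable for $\mu\in[-1,0)$, with $x(t)=0$ for $t\ge t_0+\|x_0\|_{\mathbf d}^{-\mu}/(-\mu\rho)$;*
- *exponentially stable for $\mu=0$, with $\|x(t)\|_{\mathbf d}\le e^{-\rho(t-t_0)}\|x_0\|_{\mathbf d}$;*
- *nearly fixed-time stable for $\mu>0$, with $\|x(t)\|_{\mathbf d}\le r$ for every $r>0$ and all $t\ge t_0+1/(\mu\rho r^\mu)$.*

*Proof.* 1) Apply Lemma 3 to each mode. On $W_k$, the matrices $G_{\mathbf d}$ and $\mathbf d(s)$ are the scalars $1-k\mu$ and $e^{(1-k\mu)s}$. Only finitely many $W_k$ are nonzero, so $G_{\mathbf d}$ is anti-Hurwitz for small $|\mu|$. Since $A_{0,i}W_k\subset W_{k+1}$ and $\operatorname{im}B_i\subset W_0$, comparing these scalars gives (4) and

$$
A_{0,i}\mathbf d(s)=e^{\mu s}\mathbf d(s)A_{0,i},\qquad \mathbf d(s)B_i=e^sB_i. \tag{9}
$$

2) The second inequality in (5), multiplied by $P$ on both sides, is the hypothesis of Lemma 2. Write $x=\mathbf d(s)z$ with $z\in S$. Then (6) becomes

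$$
u=K_{0,\sigma}x+e^{(1+\mu)s}K_\sigma z,
$$

which gives (8) because $|X^{-1/2}z|=1$. By (9), the closed-loop field in mode $i$ is

$$
f_i(\mathbf d(s)z)=e^{\mu s}\mathbf d(s)M_iz,\qquad M_i=A_{0,i}+B_iK_i, \tag{10}
$$

so it is $\mathbf d$-homogeneous of degree $\mu$.

Since $\dot x=\mathbf d(s)(\dot z+\dot s\,G_{\mathbf d}z)$, the closed loop reads

$$
\dot z+\dot s\,G_{\mathbf d}z=e^{\mu s}M_\sigma z. \tag{11}
$$

Take the inner product with $z$. The first term drops out because $z$ stays on $S$, and we obtain

$$
\dot s\,\langle z,G_{\mathbf d}z\rangle=e^{\mu s}\langle z,M_\sigma z\rangle\le-\rho e^{\mu s}\langle z,G_{\mathbf d}z\rangle. \tag{12}
$$

The inequality is the first line of (5), evaluated as a quadratic form at the vector $Pz$. As $\langle z,G_{\mathbf d}z\rangle>0$, we get $\dot s\le-\rho e^{\mu s}$, which is (7). Lemma 1, applied to $v(t)=\|x(t)\|_{\mathbf d}$, gives uniform Lyapunov stability and the three estimates.

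It remains to check that solutions exist for all $t\ge t_0$ when $\mu\ge-1$. Each $f_i$ is smooth away from the origin and bounded near it. Since $v$ is nonincreasing, a solution continues uniquely until it reaches the origin, and afterwards its only possible continuation is zero. This continuation is a solution. For $\mu>-1$ the field $f_i$ is continuous and vanishes at $0$. For $\mu=-1$ it is odd, so its Filippov set at $0$ is nonempty, convex and symmetric, and hence contains $0$. ∎

**Remark 1** (differences from the printed statement). We write $G_{\mathbf d}$ for the symbol $G_\sigma$ in [10, (17)], and $\ln\|x\|_{\mathbf d}$ for $\ln\|x\|$ in [10, (19)]. Both are misprints, as the proof there shows. The time in [10, (25)] is printed as $1/(\mu\rho)$ for every $r>0$. Theorem 1 implies that bound for $r\ge1$. For $r<1$ it is false, and the time given above is the best possible (Example 1).

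**Remark 2** (exact range of degrees). Lemma 3 gives $\operatorname{im}A_{0,i}^kB_i\subset W_k$. These images span $\mathbb R^n$ and the sum of the $W_k$ is direct, so equality holds for each $k$. Feedback does not change the controllability subspaces, and therefore

$$
W_0\oplus\dots\oplus W_k=\operatorname{im}[B_i,\ A_iB_i,\ \dots,\ A_i^kB_i].
$$

Thus (3) forces all modes to have the same controllability index $\nu$. The eigenvalues of $G_0$ are $0,-1,\dots,-(\nu-1)$, and $G_{\mathbf d}$ is anti-Hurwitz exactly when $\mu(\nu-1)<1$. This contains the range $[-1,1/\nu]$ stated for one mode in [9, Theorem 3].

A disturbance adds one term to (11). This gives [10, Theorem 7], with its time bound corrected in the same way and its estimates expressed in $\|\cdot\|_{\mathbf d}$.

**Theorem 2.** *Assume (3) and (5). Let $\omega$ be measurable and locally bounded. Suppose that for some $\kappa\in[0,\rho)$, almost all $t$ and all $x=\mathbf d(s)z$ with $z\in S$,*

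$$
\langle z,\mathbf d(-s)E_\sigma\omega(t,x)\rangle\le\kappa e^{\mu s}\langle z,G_{\mathbf d}z\rangle. \tag{13}
$$

*Then every solution of (1), (6) satisfies (7) for almost all $t$ with $x(t)\neq0$, and obeys the corresponding bound of Lemma 1, with $\rho-\kappa$ as the rate.*

*Proof.* The right side of (11) gains the term $\mathbf d(-s)E_\sigma\omega$. By (13), inequality (12) holds with $\rho-\kappa$ in place of $\rho$. Its left side equals $\langle z,\mathbf d(-s)\dot x\rangle$, which is linear in $\dot x$, and both sides are continuous in $x\neq0$. The inequality therefore survives the limits and convex combinations in Filippov's definition. Apply Lemma 1. ∎

We turn to mode-dependent Lyapunov functions [10, Theorems 8 and 9]. Suppose that (5) holds for each $i$ with its own $X_i\succ0$ and $\rho_i>0$. Let $V_i$ be the canonical homogeneous norm induced by $P_i=X_i^{-1}$. In mode $i$, use (6) with $V_i$ and $K_i=Y_iX_i^{-1}$.

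Each ratio $V_j/V_i$ is continuous away from the origin and invariant under $\mathbf d$. By compactness of a sphere, there is $\gamma\ge1$ with $V_j\le\gamma V_i$ for all $i,j$.

**Theorem 3.** *Assume (3) and the mode-dependent form of (5). Let $\omega$ be measurable and locally bounded, and let it satisfy (13) in each mode $i$, with $P_i$ and some $\kappa_i\in[0,\rho_i)$. Put $\eta=\min_i(\rho_i-\kappa_i)$ and $v(t)=V_{\sigma(t)}(x(t))$, and let $t_1<t_2<\dots$ be the switching instants.*

*Then $\dot V_i\le-(\rho_i-\kappa_i)V_i^{1+\mu}$ in mode $i$ for $x\neq0$, and the unperturbed closed loop is $\mathbf d$-homogeneous of degree $\mu$. Moreover:*

- *Let $\mu\ne0$, let $t_{k+1}-t_k\ge\tau>0$ for all $k\ge0$, and put $R=(|\mu|\eta\tau)^{-1/\mu}$.*
  - *If $\mu\in[-1,0)$, the origin is locally finite-time stable: when $v(t_0)\le R$, the function $v$ is nonincreasing and vanishes for $t\ge t_0+\tau$.*
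  - *If $\mu>0$, the compact set $\{(x,i):V_i(x)\le\gamma R\}$ is globally fixed-time stable: $v(t)\le\max\{v(t_0),\gamma R\}$ for all $t\geq t_0$, and $v(t)\le\gamma R$ for $t\ge t_0+\tau$.*
- *Let $\mu=0$, and let the number of switches in $(t_0,t]$ be at most $N_0+(t-t_0)/\tau_d$, where $\tau_d>(\ln\gamma)/\eta$. Then the origin is globally uniformly exponentially stable.*

*Proof.* Formula (10) and Theorem 2, applied to one mode at a time, give the homogeneity and the decay of $V_i$. Hence Lemma 1 applies with $c=\eta$ to $V_{\sigma(t_k)}(x(t))$ on each interval $[t_k,t_{k+1}]$. At a switch, $v$ is multiplied by at most $\gamma$.

If $\mu<0$ and $v(t_0)\le R$, the state reaches zero by the time $t_0+\tau\le t_1$. No mode lets it leave.

If $\mu>0$, then after time $\tau$ in a mode, the function $V_i$ of that mode is at most $R$, whatever its initial value. Every later interval therefore starts with $v\le\gamma R$, and $v$ does not increase between switches.

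If $\mu=0$, multiplying the estimates over the intervals, as in [3], gives

$$
v(t)\le\gamma^{N_0}e^{-(\eta-(\ln\gamma)/\tau_d)(t-t_0)}v(t_0).\qquad∎
$$

## V. Examples

**Example 1** (the time bound is sharp). Take $n=m=N=1$, $A_1=0$, $B_1=1$, $G_0=Y_{0,1}=0$, $X=1$, $Y_1=-\rho$ and $\mu>0$. Conditions (3) and (5) hold, and $\|x\|_{\mathbf d}=|x|$. The closed loop is $\dot x=-\rho|x|^\mu x$, so

$$
|x(t)|=\big(|x_0|^{-\mu}+\mu\rho(t-t_0)\big)^{-1/\mu}.
$$

As $|x_0|\to\infty$, the time needed to reach $|x|\le r$ tends to $1/(\mu\rho r^\mu)$. This exceeds $1/(\mu\rho)$ whenever $r<1$.

**Example 2** (feasibility must be assumed). The statement of [10, Theorem 6] assumes (5), while its proof remarks that controllability makes (5) feasible. With a common $X$ this can fail. Take

$$
A_1=-A_2=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B_1=B_2=\begin{bmatrix}0\\1\end{bmatrix}.
$$

The only solution of (3) is $G_0=\operatorname{diag}(-1,0)$, $Y_{0,i}=0$. For the two modes, the $(1,1)$ entry of the first line of (5) gives

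$$
\pm X_{12}+\rho(1-\mu)X_{11}\le0 .
$$

Adding these inequalities yields $(1-\mu)X_{11}\le0$, which contradicts the second line of (5).

## VI. Conclusions

For controllable modes, the equations (3) split the state space into eigenspaces that the matrices $A_{0,i}$ shift by one step. The closed loop is then the homogeneous extension (10) of a linear field on an ellipsoid. When (5) is feasible, its first inequality is the radial decay estimate for that field. These two facts prove the stabilization theorem of [10], with its time bound corrected, and they also give its disturbance and dwell-time versions under the conditions of Theorems 2 and 3.
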